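# The Complexity of Approximating a Three-Prover Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the value of a three-prover, one-round game, or equivalently the maximum of a nonnegative trilinear form over a product of simplices. For every constant $c$ we give a $\delta>0$ such that a polynomial time approximation within a factor $n^{\delta}$ would decide 3SAT on $N$ clauses in time $2^{O(N/\log^c N)}$. The same holds for maximizing a nonnegative polynomial of degree six over the unit cube. The gap is multiplicative: our games do not have perfect completeness.

The main tool is a test, built from point-line incidences, which binds two provers to a permutation much longer than their messages.

**Key words:** approximation, cubic programming, multi-prover proofs, sliding scale conjecture.

## 1 Introduction

Bellare and Rogaway [3] and Feige and Lovász [12] observed that the value of a one-round game is the optimum of a polynomial program. The feasible region is a product of simplices, and the degree is the number of provers. If the verifier's coins and messages have length $l$, the program has $n=2^{O(l)}$ variables. Hardness within a factor $n^\delta$ therefore calls for a gap of $2^{\Omega(l)}$ in the value.

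Bellare and Rogaway asked for such a gap with two provers and logarithmic $l$. With any constant number of provers, this is the polynomial case of the sliding scale conjecture of Bellare, Goldwasser, Lund and Russell [2]. The question has been difficult even when $l$ is only required to be sublinear in the size of the formula. We obtain such a gap, with sublinear $l$, for three provers.

### 1.1 The Complexity of Three-Prover Games

**Theorem 1.1** *For every $c>0$ there are a $\delta>0$ and a deterministic algorithm which, given a 3CNF formula $\varphi$ with $N$ clauses, runs in time $2^{O(N/\log^cN)}$ and outputs a number $\theta>0$ and a three-prover, one-round game of complexity $l=O(N/\log^cN)$ such that*

1. *if $\varphi$ is satisfiable, the value of the game is at least $\theta$;*
2. *if $\varphi$ is unsatisfiable, the value is at most $2^{-\delta l}\theta$.*

The number $\theta$ is itself exponentially small in $l$. This does not affect approximation ratios. It does mean that the theorem falls short of the proof system requested in [3] in three ways: the completeness is small, there is a third prover, and $l$ is far from logarithmic.

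### 1.2 The Complexity of Cubic Programming

Let $f^*$ and $f_*$ be the maximum and minimum of a program in $n$ variables. As in [3], a $\mu$-approximation returns $\tilde f$ with $|\tilde f-f^*|\le\mu(n)(f^*-f_*)$.

**Theorem 1.2** *For every $c>0$ there is a $\delta>0$ with the following property. If maximizing a trilinear form with nonnegative coefficients over a product of simplices admits a polynomial time $(1-n^{-\delta})$-approximation, then 3SAT on $N$ clauses can be decided in time $2^{O(N/\log^cN)}$.*

At a higher degree the linear constraints can be dropped.

**Theorem 1.3** *Theorem 1.2 also holds for maximizing a nonnegative polynomial of degree six over $[0,1]^n$.*

Suppose that, for some $c$, 3SAT has no $2^{O(N/\log^cN)}$ time algorithm. Then both problems are hard to approximate within a fixed power of $n$. By Theorem 1.1, so is constraint satisfaction of arity three over large alphabets. This supposition is weaker than the Exponential Time Hypothesis (ETH) [15]. Our reduction is too large, however, for the framework of [17], which requires time $2^{O(N^\alpha)}$ with $\alpha<1$.

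### 1.3 Background, Techniques and Related Work

Parallel repetition [20] makes two-prover games hard within $2^{\log^{1-\epsilon}n}$ under quasi-polynomial reductions. With $O(1/\epsilon)$ provers this factor is NP-hard [8], and with $(\log\log n)^{O(1)}$ provers a polynomial factor is NP-hard [9].

The closest earlier result is due to Dinur [7]. For two provers it gives the factor $n^{1/(\log\log\log n)^{O(1)}}$ under ETH, and every factor $n^{o(1)}$ under the gap version of ETH. Dinur and Manurangsi [10] point out that this yields no fixed exponent. They obtain a factor polynomial in the number of questions, with a much larger alphabet. We know of no published polynomial-factor hardness, in the total size, for a constant number of provers under a worst-case assumption on 3SAT.

Our construction divides an assignment into $m$ rows and encodes each row by a polynomial. One prover, Carol, evaluates each polynomial at a point. We would like a second prover to send the restriction of each polynomial to a surface. That would cost a power of $\log N$ bits per row, whereas each row contributes only $O(\log\log N)$ bits of soundness.

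There are, however, far fewer possible restrictions than rows. Their *sorted* list therefore has a short description, and the remaining information lies in the sorting permutation. Two provers, Alice and Bob, will be bound to this permutation without sending it. They play two batches of small incidence games, and they can afford the second batch only by pairing its games with those of the first.

Several ingredients come from earlier work. That two games can help each other in this way goes back to counterexamples to naive parallel repetition, such as Feige's [11]. Permutations carry large witnesses in the lower bounds of Cygan et al. [5], and table lookup by sorting is familiar from cryptographic proof systems [14]. Surfaces through sampled positions are a standard device; see [19]. Section 6 adapts the argument of Raz and Safra [21] to many rows at once, and repeated low-degree tests were also studied by Moshkovitz [18]. The new part is the two-prover test of Sections 3–5.

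## 2 Preliminaries

Logarithms are to base two. For $m$-tuples, $\sigma\approx_\eta\sigma'$ means that they differ in at most $\eta m$ places. A tuple of functions is applied to a tuple of arguments coordinatewise.

**Definition 2.1** *In a* test, *the verifier makes a uniform choice from a finite set and sends each prover a question determined by that choice. Each prover's answer is a function of its own question. The verifier then awards a nonnegative integer payoff. The test has* complexity $l$ *if the number of choices and the payoffs are at most $2^l$, and questions and answers have $l$ bits. A* game *is a test with payoffs $0$ and $1$, and its* value *is the largest expected payoff.*

We use four known theorems.

**Theorem 2.2** [4, 6] *There are constants $c_0,\Delta,\kappa>0$ and a polynomial time map from 3CNF formulas with $N$ clauses to 3CNF formulas with $O(N\log^{c_0}N)$ clauses, in which each variable occurs at most $\Delta$ times. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least a $\kappa$ fraction of the output clauses.*

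**Theorem 2.3** (Expander walks [1]) *For every $\kappa'>0$ there is a constant $c_1$ such that, in time polynomial in $N'$ and $s$ and with $O(\log N'+s)$ random bits, one can sample at most $c_1s$ elements of $[N']$ which miss any fixed set of density at least $\kappa'$ with probability at most $2^{-s}$.*

**Theorem 2.4** [13] *If $F:\{0,1\}^\nu\to\{\pm1\}$ has Fourier weight $1-\epsilon$ on level one, then $F$ differs from some function $\pm(-1)^{x_u}$ on an $O(\epsilon)$ fraction of inputs.*

**Theorem 2.5** (Selberg; see [16]) *There is an $\epsilon_*>0$ with the following property. Let $p$ be prime, let $G=\mathrm{SL}_2(\mathbb F_p)$, and let $a_1,a_2$ be the two elementary matrices with off-diagonal entry $1$. Every $Y\subseteq G$ cuts at least $\epsilon_*\min(|Y|,|G|-|Y|)$ of the edges $(z,za_j)$.*

We also need two standard inequalities. By the bounded differences inequality, a uniform point of $\{0,1\}^\nu$ has expected distance at most $\sqrt\eta\,\nu$ from any set of density at least $2^{-\eta\nu}$. Next, if a distribution $\mu$ has relative entropy $D$ with respect to the uniform distribution, then a set $Y$ of density at most $\epsilon<1$ satisfies

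$$\mu(Y)\le (D+1)/\log(1/\epsilon).\tag{1}$$

## 3 The Incidence Test

Let $U,V$ be disjoint sets of $L$ *registers* each, and let $\mathcal R$ be a finite set. A *claim system* is a set of at most $2^L$ *claims*. Each claim $C$ specifies an element $r(C)\in\mathcal R$ and sets $A(C)\subseteq U$ and $B(C)\subseteq V$ of equal size.

Let $X\le Q$ be powers of two. The plane $\mathbb F_Q^2$ has $Q^2$ points and $Q^2$ non-vertical lines. Name each point and each line by $2\log Q$ bits. Call the first $\log X$ bits its *head* and the others its *tail*.

The verifier gives Alice a random $r\in\mathcal R$, a random head for each register of $U$, and a random tail for each register of $V$. Bob receives independent heads for $U$ and tails for $V$. Alice names a claim $C$ with $r(C)=r$ and completes every register to a point. Bob completes every register to a line. The payoff is $Q^{|B(C)|}$ if the point lies on the line in every register of $A(C)\cup B(C)$. It is zero otherwise, or if Alice names no such claim.

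**Lemma 3.1** *Suppose $\pi:V\to U$ is a bijection, and every $r$ has a claim with $A=\pi(B)$. Then the provers can earn expected payoff $1$, with Alice naming these claims.*

**Proof:** Each prover joins the head received for $\pi(v)$ to the tail received for $v$, and uses the result in both registers. The conditions on $A$ then repeat those on $B$. The latter hold independently, each with probability $1/Q$. ■

**Lemma 3.2** *For all $\eta,\delta\in(0,1)$ there are $X,Q$ such that the following holds for all large $L$ and every claim system. The expected payoff is always at most $2^{\delta L}$. If it is at least $2^{-\delta L}$, there is a set $\mathcal P$ of claims whose elements $r(C)$ cover at least a $2^{-4\delta L}$ fraction of $\mathcal R$, such that*

$$|B(C)\cap B(C')|\le|A(C)\cap A(C')|+\eta L\qquad\text{for all }C,C'\in\mathcal P.\tag{2}$$

**Proof:** Choose $X\ge2^{48/\eta}$, and then $Q$ with $(1+X/\sqrt Q)^2\le2^{\delta/2}$. Write $\xi$ for the heads sent to Alice, and $\omega$ for Bob's whole question. Let $Z(r,\xi,\omega)$ be the payoff when the conditions on $A$ are ignored, averaged over the tails sent to Alice.

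We first bound $\mathbb E Z^2$. For a point $a$ and a line $\ell$, put $D(a,\ell)=Q\cdot1[a\in\ell]-1$. As an operator between uniform probability spaces, $D$ has norm at most $Q^{-1/2}$. Indeed, it annihilates constants, and it maps a function $\phi$ of mean zero to its averages on lines. If $\bar\phi(x)=\mathbb E_y\phi(x,y)$, then

$$\|D\phi\|^2=\frac{\|\phi\|^2}{Q}+\frac1{Q^2}\sum_{x\ne x'}\bar\phi(x)\bar\phi(x')\le\frac{\|\phi\|^2}{Q},$$

since $\sum_x\bar\phi(x)=0$.

Fix $r$ and the heads sent to both provers. Expanding $\prod_{v\in B}(1+D(a_v,\ell_v))$ gives

$$Z=\sum_{J\subseteq V}(D^{\otimes J}\phi_J)(\ell_J).$$

Here $\phi_J$ is the density of Alice's points on $J$, restricted to the event that she names a valid claim with $J\subseteq B$. Her tails are uniform, so $\phi_J\le X^{|J|}$ and $\|\phi_J\|^2\le X^{|J|}$. The density of Bob's lines $\ell_J$ is likewise at most $X^{|J|}$. The term indexed by $J$ thus has second moment at most $(X^2/Q)^{|J|}$. By the triangle inequality,

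$$\mathbb EZ^2\le(1+X/\sqrt Q)^{2L}\le2^{\delta L/2}.$$

This proves the first assertion.

Put $K=2^{2\delta L}$, and cancel the payoff whenever $Z>K$. The expected loss is at most $\mathbb EZ^2/K\le2^{-3\delta L/2}$. Let $\mu_\omega(C)$ be the remaining expected payoff earned by naming $C$, given $\omega$ and $r=r(C)$. For every $r$ and $\omega$,

$$\sum_{C:\,r(C)=r}\mu_\omega(C)\le K.\tag{3}$$

Call $C$ *heavy at* $\omega$ if $\mu_\omega(C)\ge2^{-3L}$. The other claims contribute at most $2^{-2L}$ in all.

We next show that if $C$ is heavy, Bob's lines on $B$ nearly determine his heads on $A$. Fix $C$ and $\ell_B$. Define a measure $\lambda$ on Alice's questions with $r=r(C)$ as follows. Give it density $Q^{|B|}$ where she names $C$ and her points lie on $\ell_B$, and density zero elsewhere. Then delete every $\xi$ for which the average density exceeds $K$. The $\xi$-marginal of $\lambda$ is at most $K$ times the uniform measure.

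For lines $\ell_A$, let $E(\ell_A)$ be the event that Alice's points on $A$ lie on them. Every deleted $\xi$ has $Z>K$. So if $C$ is heavy at a question on which Bob uses $\ell_A$ and $\ell_B$, then $\lambda(E(\ell_A))\ge2^{-3L}$.

Distinct lines share at most one point. If the heads of $\ell_A$ and $\ell'_A$ differ in more than $\eta L/4$ registers, the event $E(\ell_A)\cap E(\ell'_A)$ therefore fixes that many coordinates of $\xi$. Its measure is then at most $KX^{-\eta L/4}\le K2^{-12L}$.

There cannot be $2^{6L}$ tuples with $\lambda(E(\ell_A))\ge2^{-3L}$ whose heads are pairwise this far apart. The union of their events would have measure at least $2^{3L}-K/2>K$. Covering by Hamming balls, we find that $C$ and $\ell_B$ leave at most $2^{7L}X^{\eta L/4}$ possibilities for Bob's heads on $A$.

Now suppose that $C,C'$ violate (2). Since $|A|=|B|$ and $|A'|=|B'|$, we have $|A\cup A'|>|B\cup B'|+\eta L$. Fix the tails sent to Bob. His lines on $B\cup B'$ have at most $X^{|B\cup B'|}$ possible values, while his heads on $A\cup A'$ are uniform. So both claims are heavy with probability at most

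$$X^{|B\cup B'|-|A\cup A'|}\,\bigl(2^{7L}X^{\eta L/4}\bigr)^2\le2^{-10L}.$$

Hence the heavy claims satisfy (2) for all but a $2^{-8L}$ fraction of the $\omega$. By (3), the exceptional $\omega$ contribute at most $K2^{-8L}$.

For large $L$, each of the three losses is below $2^{-\delta L}/4$. At some unexceptional $\omega$ the heavy claims therefore contribute at least $2^{-\delta L}/4$. By (3) they cover at least a fraction $2^{-\delta L}/(4K)\ge2^{-4\delta L}$ of $\mathcal R$. ■

## 4 From Overlaps to Permutations

We show that condition (2), applied to suitable sets, produces a permutation. A *weight vector* is an element $\alpha\in\{16,\dots,31\}^\nu$. For a *mask* $x\in\{0,1\}^\nu$, put

$$S(\alpha,x)=\{(u,j):x_u=1,\ 1\le j\le\alpha_u\}.$$

**Lemma 4.1** *There is a constant $c_2$ with the following property. Let $0<\eta\le1$. For each $k$ in some index set, let $\alpha^k,\beta^k$ be weight vectors with the same sum. Let $\phi_k$ be a map to $\{0,1\}^\nu$, defined on a set of masks of density at least $2^{-\eta\nu}$, with $|S(\alpha^k,x)|=|S(\beta^k,\phi_kx)|$. Suppose that, for all $k,k'$ and all $x,x'$ in the respective domains,*

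$$|S(\beta^k,\phi_kx)\cap S(\beta^{k'},\phi_{k'}x')|\le|S(\alpha^k,x)\cap S(\alpha^{k'},x')|+\eta\nu.\tag{4}$$

*Then there is one permutation $\Pi$ of $[\nu]$ such that, for every $k$, we have $\beta^k_v=\alpha^k_{\Pi(v)}$ for all but $c_2\sqrt\eta\,\nu$ coordinates $v$.*

**Proof:** Call a quantity *small* if it is $O(\sqrt\eta\,\nu)$. Extend $\phi_k$ to a map $\Phi_k$ on all masks by using a nearest point of its domain. For a uniform mask, the expected distance to that point is small.

First fix $k$ and omit it. Let $W$ be the common sum of $\alpha$ and $\beta$, and let $d_\alpha,d_\beta$ be the weighted Hamming distances. Note that $d_\alpha(x,x')$ is the size of the symmetric difference of $S(\alpha,x)$ and $S(\alpha,x')$. So for any random pair $(x,x')$ with uniform marginals, (4) gives

$$\mathbb E\,d_\alpha(x,x')\le\mathbb E\,d_\beta(\Phi x,\Phi x')+O(\sqrt\eta\,\nu).\tag{5}$$

Take $x'$ to be the complement $\bar x$. The left side is $W$, so the expected distance between $\Phi\bar x$ and the complement of $\Phi x$ is small. Applying (5) to $(x,\bar x')$ now gives the reverse inequality. Thus the two expectations in (5) always differ by a small amount.

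Let $w_0(v)$ and $w_1(v)$ be the Fourier weights of $(-1)^{(\Phi x)_v}$ on levels zero and one. Since $w_0(v)\le\Pr[(\Phi x)_v=(\Phi\bar x)_v]$, the sum of the $w_0(v)$ is small. Obtain $x'$ from $x$ by flipping each bit with probability $1/4$. Then $\mathbb E\,d_\alpha(x,x')=W/4$, whereas

$$\Pr[(\Phi x)_v\ne(\Phi x')_v]\ge\tfrac14+\tfrac18(1-w_1(v))-\tfrac38w_0(v).$$

So $\sum_v(1-w_1(v))$ is small. By Theorem 2.4 there are coordinates $u(v)$ and bits $b_v$ for which $\sum_v\Pr[(\Phi x)_v\ne x_{u(v)}\oplus b_v]$ is small.

Next obtain $x'$ by flipping the coordinates in a fixed set $Y$. Comparing the two expectations shows that

$$\sum_{u\in Y}\Bigl(\alpha_u-\sum_{v:\,u(v)=u}\beta_v\Bigr)$$

is small in absolute value. This holds for every $Y$, and the terms are integers, so only a small number of terms are nonzero. All weights lie between 16 and 31. A zero term therefore involves exactly one $v$, and that $v$ has $\beta_v=\alpha_u$. After a small number of changes, $u(\cdot)$ becomes a permutation $\Pi_k$ which matches all but a small number of weights.

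Finally take two indices $k,k'$. Apply (4) at the domain points nearest to $x$ and to $\bar x$. The expected number of common ones of $\Phi_kx$ and $\Phi_{k'}\bar x$ is then small. Up to the approximation errors above, each $v$ with $u_k(v)\ne u_{k'}(v)$ contributes $1/4$ to this number. So $\Pi_k$ and $\Pi_{k'}$ differ in a small number of places, and any one of the $\Pi_k$ serves as $\Pi$. ■

## 5 Evaluating Functions Without Sending Them

The following test is our main tool. Its cost per function is that of one argument and one value, although describing the function may take $\frac12\log m$ bits.

**Theorem 5.1** *For all $\eta,\delta'\in(0,1)$ there is a $\delta\in(0,\delta']$ such that the following holds for large $m$. Let $T,\Gamma$ be sets with $|T||\Gamma|\le2^M$, where $M\ge1$. Let $\mathcal F$ be a nonempty set of at most $\sqrt m$ functions from $T$ to $\Gamma$. In time $2^{O(mM)}$ one can construct a two-prover test of complexity $O(mM)$, in which Alice's question includes a uniform $\tau\in T^m$ and her answer includes some $\sigma\in\Gamma^m$, such that:*

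1. *For each $e\in\mathcal F^m$ there are strategies with expected payoff $1$ in which always $\sigma=e(\tau)$.*
2. *The expected payoff is always at most $2^{\delta'mM}$.*
3. *Let $\mathcal D\subseteq T^m\times\Gamma^m$. Suppose the plays with $(\tau,\sigma)\in\mathcal D$ contribute at least $2^{-\delta mM}$ to the expected payoff. Then there is an $e\in\mathcal F^m$ such that, for at least a $2^{-\delta'mM}$ fraction of the $\tau$, some $\sigma\approx_\eta e(\tau)$ has $(\tau,\sigma)\in\mathcal D$.*

**Proof:** Take a group $G$ from Theorem 2.5 with $\max(10M,100)\le|G|=O(M)$. Choose a code $E:T\times\Gamma\to\{0,1\}^G$ such that, for $s\ne s'$ and all $b\in G$, the words $z\mapsto E(s)(bz)$ and $E(s')$ differ in more than $|G|/4$ places. A greedy search succeeds, because each chosen word excludes at most $|G|2^{0.82|G|}$ words.

Let $\Omega=[m]\times G$, and write $(i,z)a=(i,za)$. For $s\in(T\times\Gamma)^m$ and $t\in\{0,1\}^\Omega$, define a weight vector by

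$$w[s,t](i,z)=16+8E(s_i)(z)+4t(i,z)+2t(i,za_1)+t(i,za_2).$$

Each weight determines its four bits. We regard $w[s,t]$ also as a weight vector on $\Omega\times[R]$ by repeating each entry $R$ times. Put $\nu=R|\Omega|$ and $L=31\nu$. Let $U$ and $V$ be copies of $\Omega\times[R]\times[31]$.

The constants are chosen in the following order. Take $\zeta$ with $(672/\epsilon_*+8)\zeta\le\eta$. Take $\eta_2\in(0,1)$ with $c_2\sqrt{\eta_2}\le\zeta$, and an integer $R\ge4/\eta_2$. Take a constant $\delta_2>0$ with

$$5\delta_2L\le\min(\zeta|\Omega|,\ \delta'mM).\tag{6}$$

Put $\delta=\min(\delta_2,\delta')$. We use the incidence test, with $X,Q$ chosen for the parameters $\eta_2/31$ and $\delta_2$.

An element of $\mathcal R$ is a triple $(\tau,t,x)$, where $x$ is a mask. A claim consists of this triple together with

- a tuple $\sigma\in\Gamma^m$;
- a list $e'\in\mathcal F^m$, sorted in a fixed order and described by its multiplicities;
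- a second triple $(\tau',t',x')$.

Put $s_i=(\tau_i,\sigma_i)$ and $s'_i=(\tau'_i,e'_i(\tau'_i))$. Let $\alpha=w[s,t]$ and $\beta=w[s',t']$. The sets of the claim are $A=S(\alpha,x)$ and $B=S(\beta,x')$. We admit the claim only if $|A|=|B|$ and $\alpha,\beta$ have the same sum.

The *stem* of a claim is everything except $x$ and $x'$. There are at most $(m+1)^{\sqrt m}$ sorted lists. Hence there are at most $2^{3|\Omega|}$ stems and at most $2^L$ claims, and the complexity is $O(mM)$.

For (1), let $\pi$ be a permutation of $[m]$ which sorts $e$. Alice takes $\sigma=e(\tau)$, and obtains $e',\tau',t',x'$ by rearranging the rows of $e,\tau,t,x$ according to $\pi$. Lemma 3.1 applies. Part (2) follows from Lemma 3.2 and (6).

For (3), apply Lemma 3.2 to the claims with $(\tau,\sigma)\in\mathcal D$. For at least a $2^{-4\delta_2L-1}$ fraction of the pairs $(\tau,t)$, the resulting set $\mathcal P$ covers at least a $2^{-4\delta_2L-1}$ fraction of the masks. For each such pair, select the stem covering the most masks. By (6) it covers a fraction at least $2^{-4|\Omega|}\ge2^{-\eta_2\nu}$. Lemma 4.1 applies to the selected stems. It gives a permutation $\Pi$ of $\Omega\times[R]$ with at most $\zeta\nu$ mismatched weights for each of them.

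Forgetting the last coordinate turns $\Pi$ into an $R$-regular bipartite multigraph on two copies of $\Omega$. Split this graph into $R$ perfect matchings. For each selected stem, one of the matchings has at most $\zeta|\Omega|$ mismatches. Fix the most frequent combination of matching $\pi$ and list $e'$. We obtain a set $\mathcal Z$ of pairs $(\tau,t)$, of density at least $2^{-5\delta_2L}$ for large $m$, whose stems contain $e'$ and satisfy

$$\beta(v)=\alpha(\pi(v))\qquad\text{for all but }\zeta|\Omega|\text{ elements }v\in\Omega.\tag{7}$$

We claim that $\pi$ nearly commutes with each $a\in\{a_1,a_2\}$. By (7), for each pair in $\mathcal Z$,

$$t(\pi(v)a)=t'(va)=t(\pi(va))$$

for all but $2\zeta|\Omega|$ elements $v$. Suppose that $\pi(v)a\ne\pi(va)$ for at least $24\zeta|\Omega|$ elements $v$. These pairs of positions form a multigraph of maximum degree two, so at least $8\zeta|\Omega|$ of them are disjoint. By Hoeffding's inequality, a uniform $t$ takes different values on at most a quarter of the disjoint pairs with probability at most $\exp(-\zeta|\Omega|)$. By (6) this is less than the density of $\mathcal Z$, which proves the claim.

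When $\pi(j,z)=(i,z')$, give $(j,z)$ the color $(i,z'z^{-1})$. By the claim, at most $48\zeta|\Omega|$ edges $(v,va_1)$ and $(v,va_2)$ join different colors. Call $j$ *regular* if one color $(i(j),b(j))$ occupies at least $7/8$ of $\{j\}\times G$. By Theorem 2.5, an irregular $j$ accounts for at least $\epsilon_*|G|/14$ such edges. So at most $672\zeta m/\epsilon_*$ indices are irregular.

Since $\pi$ is a permutation, distinct regular indices $j$ have distinct $i(j)$. Define $e_{i(j)}=e'_j$, and fill in the other entries of $e$ arbitrarily.

Now take a pair in $\mathcal Z$. By (7), at most $8\zeta m$ indices $j$ have more than $|G|/8$ mismatches. For every other regular $j$, the words $E(s'_j)$ and $z\mapsto E(s_{i(j)})(b(j)z)$ differ in at most $|G|/4$ places. So $s'_j=s_{i(j)}$, and hence $\sigma_{i(j)}=e_{i(j)}(\tau_{i(j)})$. Thus $\sigma\approx_\eta e(\tau)$. By (6), the pairs in $\mathcal Z$ involve at least a $2^{-\delta'mM}$ fraction of the $\tau$. ■

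## 6 A Low-Degree Test in Many Rows

Let $\mathbb F$ be a field of order $q$, and let $P$ be a partial function from $(\mathbb F^d)^m$ to $\mathbb F^m$. Define

$$\mathrm{agr}_j(P;\eta,h)=\mathbb E_H\max_g\Pr_{p\in H}\,[P(p)\text{ is defined and }P(p)\approx_\eta g(p)].$$

Here $H$ is a tuple of $m$ independent uniform affine subspaces of dimension $j$, the point $p$ is uniform in their product, and $g$ ranges over tuples of polynomials of total degree at most $h$ on them.

**Lemma 6.1** *Let $j\ge2$, $d=j+1$ and $0<\delta\le\eta/40$. Let $q$ be large in terms of $\eta$ and $\delta$, let $h\le\sqrt q$, and put $\epsilon=q^{-\delta m}$. If $\mathrm{agr}_j(P;\eta,h)\ge\epsilon$, then $\mathrm{agr}_{j+1}(P;201\eta,2h)\ge\epsilon^8$.*

**Proof:** A *patch* is a hyperplane together with a polynomial of degree at most $h$ on it. Two patches *conflict* if they differ at a common point. In that case they differ at all but $h$ points of some line, since $j\ge2$. A uniform hyperplane therefore contains a point where they differ, except with probability $(h+1)/q\le q^{-1/3}$.

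Fix an optimal $g^H$ for each $H$. Call $H$ *useful* if $g^H$ has agreement at least $\epsilon/2$ with $P$. Let $\mathrm{cf}(H,H')$ be the number of rows whose patches conflict. Put $\epsilon_0=2^mq^{-\eta m/3}$, so that $\epsilon_0\le\epsilon^{12}$.

Choose $p$ uniformly, and choose $H,H'$ independently through $p$. By Cauchy–Schwarz, with probability at least $\epsilon^2/4$ both are useful and both agree with $P(p)$ outside $\eta m$ rows. If also $\mathrm{cf}(H,H')>3\eta m$, then at least $\eta m$ conflicting pairs of patches agree at $p$. Given $H,H'$, the point $p$ is uniform in their intersection, so this has probability at most $\epsilon_0$.

In each row, the density of $(H_i,H'_i)$ with respect to independent hyperplanes is $|H_i\cap H'_i|/q^{j-1}$. Its second moment is at most $2$. By Cauchy–Schwarz again, *independent* $H,H'$ are both useful and have $\mathrm{cf}\le3\eta m$ with probability at least $2^{-m}(\epsilon^2/8)^2\ge\epsilon^5$.

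Let $\mathcal N(H^0)$ be the set of useful $H$ with $\mathrm{cf}(H^0,H)\le3\eta m$. Call a pair $H,H'$ *bad* if $\mathrm{cf}(H,H')>7\eta m$. A bad pair lies in $\mathcal N(H^0)$ only if $H^0$ avoids all points of disagreement in at least $\eta m$ of its conflicting rows. For uniform $H^0$ this has probability at most $\epsilon_0$.

Let $a(H^0)$ be the density of $\mathcal N(H^0)$, and let $b(H^0)$ be the density, among all pairs, of the bad pairs inside it. Then

$$\mathbb E[\eta a^2-b]\ge\eta\epsilon^{10}-\epsilon_0\ge\eta\epsilon^{12}.$$

So some $\mathcal N=\mathcal N(H^0)$ has density at least $\epsilon^6$, and at most an $\eta$ fraction of its pairs are bad.

Let $\mu_i$ be the distribution of the $i$-th patch of a uniform member of $\mathcal N$. Let $\theta_i$ be the probability that two samples from $\mu_i$ conflict, and let $D_i$ be the relative entropy of the $i$-th hyperplane. Then

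$$\sum_i\theta_i\le8\eta m,\qquad\sum_iD_i\le6\delta m\log q.$$

Outside at most $68\eta m$ rows we therefore have $\theta_i\le1/8$ and $D_i\le(\log q)/24$. Consider such a row. By (1), every set of hyperplanes of density at most $q^{-1/3}$ has $\mu_i$-measure at most $1/4$.

Call a patch in the support of $\mu_i$ *central* if it conflicts with a sample with probability at most $1/4$. Central patches have measure at least $1-4\theta_i\ge1/2$. No two of them conflict, since otherwise a sample would conflict with one of the two with probability at least $3/4$. Their hyperplanes have density greater than $q^{-1/3}$. So there are two directions each containing at least $2h+1$ of these hyperplanes. Choose coordinates in which these directions are $x_1=\text{const}$ and $x_2=\text{const}$.

Interpolate in $x_1$ through $h+1$ central patches of the first direction. The result $g_i$ has degree at most $h$ in $x_1$ and total degree at most $2h$. It extends each central patch of the second direction, because the two agree at $h+1$ values of $x_1$. It then extends every other central patch, because the two agree on $2h+1$ parallel sections.

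The expected number of rows in which a uniform member of $\mathcal N$ disagrees with $g$ is at most $68\eta m+4\sum_i\theta_i\le100\eta m$. So at least half of $\mathcal N$ disagrees with $g$ in at most $200\eta m$ rows. These tuples are useful, and hence $P(p)\approx_{201\eta}g(p)$ with probability at least $\epsilon^7/4\ge\epsilon^8$. ■

**Corollary 6.2** *Fix $d\ge2$ and $0<\delta\le\eta/80$. Let $q$ be large and $2^dh\le\sqrt q$. If $\mathrm{agr}_2(P;\eta,h)\ge q^{-\delta m}$, then $\mathrm{agr}_d(P;201^d\eta,2^dh)\ge q^{-18^d\delta m}$.*

**Proof:** A uniform subspace of dimension $j$ is a uniform hyperplane in a uniform subspace of dimension $j+1$. If $\mathrm{agr}_j\ge q^{-\delta m}$, then at least a $q^{-2\delta m}$ fraction of the $(j+1)$-dimensional tuples have hyperplane agreement at least $q^{-2\delta m}$. Lemma 6.1, applied inside each of them, gives $\mathrm{agr}_{j+1}(P;201\eta,2h)\ge q^{-18\delta m}$. Now iterate. ■

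## 7 The Complexity of Three-Prover Games

We can now establish Theorem 1.1. We assume throughout that $N$ is large. Apply Theorem 2.2, and let $N'$ be the new number of clauses. By taking disjoint copies we may assume $N'\ge N$. Put

$$d=5\lceil c+c_0+1\rceil,\qquad h_0=\lceil\log^{1/5}N\rceil,\qquad\eta_1=\kappa/(60\Delta).$$

Let $q$ be a power of two with $\log N\le q<2\log N$. Divide the variables into $m$ rows of $h_0^d$ variables each, the last possibly shorter. Place each row on a grid of side $h_0$ in $\mathbb F^d$. Then $m=N^{1-o(1)}$ and $m\log q=O(N/\log^cN)$. Any $5\eta_1m$ rows meet at most $\kappa N'/2$ clauses.

The verifier first samples clauses by Theorem 2.3, with $\kappa'=\kappa/2$ and $s=m\log q$. Put $J=\lceil3c_1(\log q)/\eta_1\rceil$. Call a row *overloaded* if more than $J$ of its variables occur in the sample. At most $\eta_1m$ rows are overloaded.

Fix distinct $z_1,\dots,z_J\in\mathbb F$. For each row which is not overloaded, fix a curve $\gamma_i$ of degree less than $J$ which visits the sampled variables of the row at $z_1,z_2,\dots$. For an overloaded row take $\gamma_i=0$. A tuple $o\in(\{0,1\}^J)^m$ can then be read as an assignment to the visited variables. Call $o$ *legal* if it satisfies all sampled clauses which avoid the overloaded rows.

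For each row the verifier also chooses a uniform $v_{i0}\in\mathbb F^d$ and a uniform linearly independent pair $v_{i1},v_{i2}$. These define a surface

$$S_i(z,u_0,u_1,u_2)=\gamma_i(z)+u_0v_{i0}+u_1v_{i1}+u_2v_{i2}.$$

Write $\mathbf S$ for all the choices so far. They take $O(m\log q)$ bits.

Let $h=dh_0J$, $T=\mathbb F\times\mathbb F^*\times\mathbb F^2$ and $\Gamma=\mathbb F\times\{0,1\}^J$. For a polynomial $e$ in four variables, let $o(e)$ record which of the values $e(z_j,0,0,0)$ are nonzero. Let $\mathcal F$ consist of the functions $\tau\mapsto(e(\tau),o(e))$ with $\deg e\le h$. We have

$$\log|\mathcal F|\le(h+1)^4\log q=o(\log N),$$

so $|\mathcal F|\le\sqrt m$. Take $M=5\log q+J=\Theta(\log q)$.

**The game.** The verifier sends $\mathbf S$ to Alice and Bob, along with their questions in the test of Theorem 5.1. It sends Carol only the points $p_i=S_i(\tau_i)$, and she answers $P(p)\in\mathbb F^m$. The payoff of the test is cancelled unless Alice's $\sigma$ equals $(P(p)_i,o_i)_{i\le m}$ for a legal $o$. The verifier accepts with probability $\theta$ times the payoff, where $\theta=Q^{-L}$. The complexity is $l=\Theta(m\log q)$, and the game can be written down in time $2^{O(l)}$.

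Suppose $\varphi$ is satisfiable. Extend row $i$ of a satisfying assignment to a polynomial $g_i$ of degree at most $dh_0$. Carol answers $g(p)$. Alice and Bob follow Theorem 5.1(1) with $e_i=g_i\circ S_i$. The verifier accepts with probability $\theta$.

For the other direction, put $\eta=\eta_1/201^d$ and $\delta_0=\eta/160$.

**Lemma 7.1** *Let $\varphi$ be unsatisfiable. Fix $P$, and assign to each $\mathbf S$ a tuple $e$ of polynomials of degree at most $h$. Then, with probability at most $q^{-\delta_0m}$ over $\mathbf S$ and $\tau$, there is a legal $o$ with*

$$(P(p)_i,o_i)_{i\le m}\approx_\eta(e_i(\tau_i),o(e_i))_{i\le m}.\tag{8}$$

**Proof:** Suppose a tuple $g$ of polynomials of degree at most $2^dh$ satisfies $g(p)\approx_{\eta_1}P(p)$ on at least a $q^{-\eta_1m/4}$ fraction of all points. Add $g$ to a list, and delete those points from the domain of $P$. Repeat as long as possible. The list has at most $q^{\eta_1m/4}$ members. By Corollary 6.2, the remaining partial function $P'$ has $\mathrm{agr}_2(P';\eta,h)<q^{-2\delta_0m}$.

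Fix $\mathbf S$ and the first two coordinates of every $\tau_i$. Then $p_i$ ranges over a plane, on which $e_i$ has degree at most $h$. Since $u_0\ne0$, these planes are uniform and independent over the choices just fixed. So the probability that (8) holds with $p$ in the domain of $P'$ is less than $q^{-2\delta_0m}$.

It remains to bound, for each listed $g$, the probability that (8) holds and $g(p)\approx_{\eta_1}P(p)$. Suppose first that $e_i\ne g_i\circ S_i$ in more than $3\eta_1m$ rows. Then at least $\eta_1m$ of these pairs of distinct polynomials agree at $\tau_i$. Their degrees are at most $2^dhJ=o(\sqrt q)$. So this case has probability at most $2^mq^{-\eta_1m/2}$.

Otherwise, consider the assignment which makes a variable true when $g$ is nonzero at its grid point. Discard the rows with $e_i\ne g_i\circ S_i$, those where (8) has a discrepancy, and those which are overloaded. At most $5\eta_1m$ rows are discarded. Since $o$ is legal, the assignment satisfies every sampled clause avoiding them.

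For any fixed set of at most $5\eta_1m$ rows, the violated clauses avoiding it have density at least $\kappa/2$. The assignment does not depend on the sample. By Theorem 2.3 and a union bound over sets of rows, this case has probability at most $2^mq^{-m}$.

The total is at most

$$q^{-2\delta_0m}+q^{\eta_1m/4}\,2^m\bigl(q^{-\eta_1m/2}+q^{-m}\bigr)\le q^{-\delta_0m}.\qquad■$$

Use Theorem 5.1 with this $\eta$ and a constant $\delta'$ satisfying $3\delta'M<\delta_0\log q$. Let $\delta$ be the resulting constant. Suppose that $\varphi$ is unsatisfiable and some strategies are accepted with probability at least $2\cdot2^{-\delta mM}\theta$.

By Theorem 5.1(2), for at least a $2^{-2\delta'mM}$ fraction of the $\mathbf S$ the conditional expected payoff is at least $2^{-\delta mM}$. For each such $\mathbf S$, apply Theorem 5.1(3) with $\mathcal D$ the set of pairs $(\tau,\sigma)$ on which the payoff is not cancelled. The resulting tuples $e$ satisfy (8) with probability at least $2^{-3\delta'mM}>q^{-\delta_0m}$. This contradicts Lemma 7.1.

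The value is therefore less than $2\cdot2^{-\delta mM}\theta$. Since $l=\Theta(mM)$, Theorem 1.1 follows. ■

## 8 The Complexity of Cubic Programming

For Theorem 1.2 we use the translation of [3, 12], with three provers in place of two. Introduce a nonnegative variable $x_{p,a}$ for each question $p$ and answer $a$ of Alice, subject to $\sum_ax_{p,a}=1$. Introduce variables $y$ and $z$ for Bob and Carol in the same way. There are $n=3\cdot2^{2l}$ variables. Put

$$f=\sum\rho(p,p',p'',a,a',a'')\;x_{p,a}\,y_{p',a'}\,z_{p'',a''},$$

where $\rho$ counts the choices of the verifier which produce these questions and accept these answers. The program has size $2^{O(l)}$, even with coefficients in unary.

The function $f$ is affine on each simplex separately. Its maximum is therefore attained at a vertex of the product, that is, at a triple of strategies. If the verifier has $Y$ choices, then $f^*$ is $Y$ times the value of the game. Also $f_*\ge0$.

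Let $\delta$ be the constant of Theorem 1.1, and let $\tilde f$ be a $(1-n^{-\delta/3})$-approximation. Then

1. if $\varphi$ is satisfiable, $\tilde f\ge n^{-\delta/3}\theta Y$;
2. if $\varphi$ is unsatisfiable, $\tilde f\le2\cdot2^{-\delta l}\theta Y$.

For large $l$ the first bound exceeds the second. So a polynomial time approximation decides $\varphi$ in time $2^{O(l)}$, which proves Theorem 1.2. ■

For Theorem 1.3, introduce variables $\xi_{p,b}\in[0,1]$ for $b\in\{0,1\}^l$, and substitute

$$x_{p,a}=\Bigl(2^{-l}\sum_b(-1)^{a\cdot b}(2\xi_{p,b}-1)\Bigr)^2.$$

Do the same for $y$ and $z$. By Parseval's identity $\sum_ax_{p,a}\le1$, and characters realize every vertex of the simplex. Since the coefficients of $f$ are nonnegative, the substituted polynomial is nonnegative and has the same maximum. It has degree six, and multiplying by $2^{6l}$ makes its coefficients integers of magnitude $2^{O(l)}$. The comparison above now proves Theorem 1.3. ■

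In our game Alice's question determines Carol's. Theorem 1.1 therefore also holds for two provers if Alice is questioned twice, answering for Carol before she sees the rest of her question. We do not know how to remove this extra round. A smaller reduction, of size $2^{N^{1-\epsilon}}$ for instance, would need a further idea, since sorting saves nothing once there are more possible functions than rows.
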